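# Subsumption in CLASSIC under the Modified Semantics: Almost Linear Time, and Polynomial Time with Inverse Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Borgida and Patel-Schneider showed that subsumption between CLASSIC descriptions is tractable under a modified semantics, in which individuals denote disjoint sets. We strengthen their theorem in two ways, keeping their semantics and assuming a fixed finite family of host types and an infinite supply of individual names. First, we lower their quadratic bound to almost linear time in the length of the input. Second, we show that subsumption remains polynomial when inverses of roles, though not of attributes, are allowed in value, number and fills restrictions. Under the standard semantics the same extended language is undecidable. The algorithm for inverse roles is nevertheless complete for the standard semantics on descriptions that have no individuals and avoid certain at-most-one restrictions.

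## 1. Introduction

A description logic specifies a class of objects by listing conditions on the objects and on those related to them. The central reasoning task is *subsumption*: deciding whether every instance of a description $C$ must be an instance of a description $D$, written $C\sqsubseteq D$.

For example, the description

$$\mathsf{COURSE}\sqcap{\geq}1\,\mathsf{teacher}\sqcap\forall\mathsf{teacher}{:}(\mathsf{rank}:\mathsf{Professor}\ \sqcap\ \forall\mathsf{teacher}^-{:}\mathsf{GRADUATE})$$

denotes the courses that have a teacher, and whose teachers are professors who teach only graduate courses. It is subsumed by GRADUATE. Its last condition uses the *inverse role* $\mathsf{teacher}^-$, and the rest belongs to the language of the CLASSIC system.

### 1.1 On the Cost and Scope of Complete Subsumption Algorithms

Borgida and Patel-Schneider (1994), henceforth BPS, proved that sets of individuals make CLASSIC intractable under the standard semantics. They introduced a modified semantics and a polynomial algorithm for it. Their analysis, carried out for the language without individuals, gives time $O(n^2)$ for inputs of $n$ symbols. Küsters and Borgida (2001) proved a polynomial bound for partial attributes. Neither paper treats inverse roles.

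Under the modified semantics we prove the following.

1. *Subsumption in CLASSIC is decidable in time $O(N+n\,\alpha(n))$* (Theorem 2). Here $N$ is the length of the input in characters and $\alpha$ is the inverse Ackermann function. When each symbol has unit cost, as in BPS, the time is $O(n\log n)$. This is optimal among algorithms that access names by comparisons.
2. *Subsumption remains polynomial when inverse roles are added*, together with complements of atomic concepts, sets and host types (Theorem 3).

Descriptions are those of Sections 2 and 4 of BPS, with defined names already expanded. Our assumptions on host types and individual names are stated in Section 2.

The second result is close to several limits. It becomes an undecidability result if the standard semantics is used, or if attributes may be inverted. Under the Strong Exponential Time Hypothesis (SETH), its running time cannot be reduced to $O(N^{2-\varepsilon})$.

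### 1.2 Outline

Section 2 gives the almost linear algorithm. Section 3 introduces inverse roles and illustrates the difficulty they cause. Section 4 gives the polynomial algorithm for them and a case in which it is complete for the standard semantics. Section 5 discusses earlier work. The lower bounds are in the appendix.

## 2. CLASSIC

Descriptions are built from atomic concepts $E$, role names $R$, attributes $A$, and individuals $I$. An individual is either a host value or a member of an infinite set $\mathit{Ind}$ of classic individual names. A *range* $X$ is THING, NOTHING, CLASSIC-THING, HOST-THING, a host type, or a set $\{I_1\ldots I_k\}$. The descriptions are

$$C::=X\mid E\mid C\sqcap C\mid\forall R{:}C\mid\forall A{:}C\mid{\geq}m\,R\mid{\leq}m\,R\mid R:I\mid u=v,$$

where $u,v$ are nonempty chains of attributes, and $m\geq1$ in ${\geq}m\,R$. We read $A:I$ as $\forall A{:}\{I\}$.

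The host realm $\Delta_H$ and finitely many host types are fixed. Group the host values according to the types they belong to. These groups, together with $\mathit{Ind}$, are the *sorts*. As in the model construction of BPS, every sort is assumed infinite. Each host value in the input has a unique spelling, from which its sort can be found in linear time.

**Definition 1** *A* world *has a domain $\Delta$, the disjoint union of $\Delta_H$ and a classic realm $\Delta_C$. It interprets atomic concepts as subsets of $\Delta_C$, role names as subsets of $\Delta_C\times\Delta$, and attributes as total functions $\Delta_C\to\Delta$. Classic individual names denote pairwise disjoint nonempty subsets of $\Delta_C$, and a host value denotes its own singleton.*

*The* key *of an element is the classic individual name that contains it, if there is one, and is the element itself otherwise. A set denotes the union of its members, the other ranges have their evident meanings, and $\sqcap$ is intersection. The remaining constructors hold only of classic elements $d$:*

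- *$\forall p{:}C$ holds if all $p$-fillers of $d$ satisfy $C$;*
- *${\geq}m\,R$ (resp. ${\leq}m\,R$) holds if the $R$-fillers of $d$ have at least (resp. at most) $m$ distinct keys;*
- *$R:I$ holds if some $R$-filler of $d$ has key $I$;*
- *$u=v$ holds if both chains are defined at $d$ and have the same value.*

This is the *modified semantics* of BPS. The *standard semantics* admits only the worlds in which every individual denotes a singleton.

When arguing about a given world, we may add to $\mathit{Ind}$ a new name for each unnamed classic element. This affects neither the meaning of the input nor our algorithms, which treat all names outside the input alike. Thus we take all keys to lie in $K=\mathit{Ind}\cup\Delta_H$. Each range $X$ determines a set $[X]\subseteq K$, and an element satisfies $X$ iff its key is in $[X]$. All infinite cardinalities are written $\infty$.

### 2.1 Description Graphs

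We use directed graphs whose edges are labelled by roles or attributes, and in which each node $x$ has a set $L(x)$ of descriptions as its label. We write $x\cdot u$ for the node reached from $x$ along the attribute chain $u$. For a role $P$, define:

- $F(x,P)=\{I\mid (P:I)\in L(x)\}$;
- $\mathit{least}(x,P)$, the largest $m$ with ${\geq}m\,P\in L(x)$, or $0$ if there is none;
- $\mathit{most}(x,P)$, the smallest $m$ with ${\leq}m\,P\in L(x)$, or $\infty$ if there is none.

To translate $C$, create a root $r$ and process $C$ at $r$. New nodes start with empty labels. A description is processed at $x$ as follows.

1. A range is added to $L(x)$. For a conjunction, both conjuncts are processed at $x$.
2. For $\forall p{:}C'$, add CLASSIC-THING to $L(x)$, create a new $p$-successor, and process $C'$ there.
3. For $u=v$, create two new paths from $x$, labelled $u$ and $v$, with a common end. Add CLASSIC-THING to the labels of all their nodes except the end.
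4. Any other description is added to $L(x)$ together with CLASSIC-THING. If it mentions a role $R$, create a new $R$-successor.

The root and the targets of role edges are *entries*. The *island* of an entry consists of the nodes reachable from it by attribute edges. The islands partition the nodes, and the role edges arrange the islands in a tree.

**Definition 2** *A* realization *of an island is a map $\Upsilon$ from its nodes into a world such that:*

1. *$\Upsilon(x)$ satisfies every description in $L(x)$;*
2. *for each attribute edge $(x,A,y)$, the value of $A$ at $\Upsilon(x)$ is $\Upsilon(y)$;*
3. *for each role edge $(x,R,y)$, every $R$-filler of $\Upsilon(x)$ is the image of $y$ under some realization of the island of $y$.*

### 2.2 Canonical Description Graphs

The graph is normalized in two stages. First we *fold* it: while two edges have the same source and label, we identify the edges and their targets, uniting the labels of the targets. Second, for each role edge $(x,R,y)$ with $|F(x,R)|=\mathit{most}(x,R)$, we add the set $F(x,R)$ to $L(y)$ as a range. This set may be empty or may mix the two realms.

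**Lemma 1** *In every world, the instances of $C$ are exactly the images of $r$ under realizations of its island in the normalized graph.*

**Proof:** Before normalization this follows by induction on $C$.

Folding two attribute edges identifies two nodes of one island, neither an entry, that have the same image under every realization. Folding two role edges joins two sibling islands at their entries. An element is an entry image of the joined island iff it is one for both of the original islands. So both kinds of step preserve the tree of islands and the images of $r$.

Finally, if $|F(x,R)|=\mathit{most}(x,R)$ and an element satisfies $L(x)$, then all its $R$-fillers already have keys in $F(x,R)$. ∎

Let $\mathit{dom}(x)$ be the intersection of $K$ with the sets $[X]$ for the ranges $X\in L(x)$. If $x$ has an outgoing edge, or $L(x)$ contains anything but ranges, then $\mathit{dom}(x)\subseteq\mathit{Ind}$.

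We define *coherence* of islands from the leaves upward. For a role edge $(x,R,y)$, let $S=\mathit{dom}(y)$ if the island of $y$ is coherent, and $S=\emptyset$ otherwise. Omitting the arguments $(x,R)$, put

$$\mathit{lo}=\max(\mathit{least},|F|),\qquad \mathit{hi}=\min(\mathit{most},|S|).$$

An island is coherent if all its nodes have nonempty $\mathit{dom}$, and every role edge leaving it satisfies $F\subseteq S$ and $\mathit{lo}\leq\mathit{hi}$.

A set $Q$ of keys is *admissible* for a role edge if $F\subseteq Q\subseteq S$ and $\mathit{lo}\leq|Q|\leq\mathit{hi}$.

### 2.3 Subsumption Algorithm

**Algorithm 1** *Build and normalize the graph of $C$. If the island of $r$ is not coherent, answer yes. Otherwise return $\mathit{sub}(D,r)$, where $\mathit{sub}(D,x)$ is defined as follows.*

*For a range $X$, it is true iff $\mathit{dom}(x)\subseteq[X]$. For a conjunction, it is true iff it is true for both conjuncts. For any other $D$, it is true iff $\mathit{dom}(x)\subseteq\mathit{Ind}$ and the condition in the table holds, where $y$ is the relevant successor of $x$.*

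| $D$ | Condition |
|---|---|
| $E$ | $E\in L(x)$ |
| ${\geq}m\,R$ | $\mathit{lo}\geq m$ |
| ${\leq}m\,R$ | $\mathit{hi}\leq m$ |
| $R:I$ | $I\in F$, or both $I\in S$ and $\mathit{lo}=\lvert S\rvert$ |
| $\forall R{:}D'$ | $\mathit{hi}=0$ or $\mathit{sub}(D',y)$ |
| $\forall A{:}D'$ | $\mathit{sub}(D',y)$ |
| $u=v$ | $\mathit{dom}(x\cdot t)\subseteq\mathit{Ind}$ for each proper prefix $t$ of $u$ or $v$; and either $x\cdot u=x\cdot v$, or $\mathit{dom}(x\cdot u)=\mathit{dom}(x\cdot v)=\{a\}$ for a host value $a$ |

*When a needed successor is missing at a node whose $\mathit{dom}$ lies in $\mathit{Ind}$, create it with an empty label.*

Such a successor imposes no condition on a classic element, so it affects neither Lemma 1 nor coherence. In the proofs we assume that these successors were present from the start.

### 2.4 Correctness of the Subsumption Algorithm

**Lemma 2** *If an island has a realization $\Upsilon$, then it is coherent, the key of each $\Upsilon(x)$ is in $\mathit{dom}(x)$, and for each role edge $(x,R,y)$ the keys of the $R$-fillers of $\Upsilon(x)$ form an admissible set.*

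**Proof:** Use induction on the height of the island. The claim about $\mathit{dom}$ is immediate. Let $Q$ be the set of filler keys. If $Q$ is nonempty, the island of $y$ has a realization and is coherent by induction. Hence $Q\subseteq S$ in all cases. The label of $x$ gives $F\subseteq Q$ and $\mathit{least}\leq|Q|\leq\mathit{most}$. So $Q$ is admissible, and coherence follows. ∎

**Lemma 3** *For a coherent island, choose a key in $\mathit{dom}(x)$ for each node $x$, and a finite admissible set $Q$ for each outgoing role edge $(x,R,y)$. For each $a\in Q$ there is a realization of the island of $y$, in some world, that gives $y$ the key $a$. Choose any such realizations. Then the island has a realization $\Upsilon$, with the chosen keys, in which:*

1. *distinct nodes have distinct images, unless they were given the same host key;*
2. *$\Upsilon(x)$ satisfies $E$ iff $E\in L(x)$;*
3. *the $R$-fillers of $\Upsilon(x)$ are the chosen images of $y$, and these satisfy the same descriptions as in their original worlds.*

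**Proof:** Use induction on height. Coherence guarantees that keys and admissible sets can be chosen, so the realizations of the lower islands exist by induction.

Take the union of their worlds, with disjoint classic realms and a shared host realm. Map a node with a host key to that value. Map a node with key $I\in\mathit{Ind}$ to a new element, added to the extension of $I$. Give the new elements the atomic concepts and role fillers specified above, and the attribute values specified by the edges. Set all other attribute values of new elements to a fixed host value. Give an isolated element to each name that is still empty.

No role or attribute leads from an old element to a new one. Hence old elements satisfy the same descriptions as before, and old realizations remain realizations. Admissibility ensures the number and fills restrictions. ∎

**Theorem 1** *Algorithm 1 decides subsumption between CLASSIC descriptions under the modified semantics.*

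**Proof:** If the island of $r$ is not coherent, $C$ has no instances by Lemmas 1 and 2. Otherwise it suffices to prove, for each node $x$ of a coherent island, that $\mathit{sub}(D,x)$ is true iff $\Upsilon(x)$ satisfies $D$ for every realization $\Upsilon$. We use induction on $D$.

If $\mathit{sub}(D,x)$ is true, the conclusion follows from Lemma 2, Definition 2 and the induction hypothesis. For $R:I$, note that $\mathit{lo}=|S|$ forces $Q=S$. For $\forall R{:}D'$, note that $\mathit{hi}>0$ implies that the island of $y$ is coherent.

Suppose that $\mathit{sub}(D,x)$ is false. Conjunctions follow by induction. In the other cases we make suitable choices in Lemma 3. For a range $X$, give $x$ a key outside $[X]$. For any other $D$, if $\mathit{dom}(x)\not\subseteq\mathit{Ind}$, give $x$ a host key. This leaves the failure of a condition in the table.

- For $E$, any choices will do. For $\forall A{:}D'$, use induction.
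- For ${\geq}m\,R$, take $|Q|=\mathit{lo}$. For ${\leq}m\,R$, take $|Q|=\max(\mathit{lo},m+1)$, which is at most $\mathit{hi}$.
- For $R:I$, the set $S\setminus\{I\}$ contains $F$ and has at least $\mathit{lo}$ members. Take $Q$ of size $\mathit{lo}$ inside it.
- For $\forall R{:}D'$, induction gives a realization in which the image of $y$ fails $D'$. Let $a\in S$ be its key. If $|F|=\mathit{most}$, then $a\in F$ by normalization. So $|F\cup\{a\}|\leq\mathit{hi}$ in all cases. Extend $F\cup\{a\}$ to a finite admissible set, and use this realization for $a$.
- For $u=v$, if a proper prefix leads to a node that admits a host key, choose that key. One chain is then undefined. Otherwise $x\cdot u$ and $x\cdot v$ are distinct, and we can avoid giving them the same host key. ∎

### 2.5 Implementing the Subsumption Algorithm

**Theorem 2** *Under the modified semantics, subsumption between CLASSIC descriptions with $n$ symbols and $N$ characters in total is decidable deterministically in time $O(N+n\,\alpha(n))$ on a RAM with $O(\log N)$-bit words. If symbols can be compared, and their sorts found, in unit time, it is decidable in time $O(n\log n)$. Any algorithm that accesses names only by comparisons needs $\Omega(n\log n)$ time.*

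**Proof:** The translation produces $O(n)$ nodes and edges in time $O(N)$.

*Folding.* Keep the identified nodes in a union–find structure. Each class owns a trie that maps the spelling of an outgoing edge label, followed by an end marker, to one target. A queue holds pairs of nodes still to be identified. Initially, insert all edges into the tries. Whenever two edges meet at a leaf, discard one and queue their targets.

To process a pair, find its two classes. If they differ, unite them and merge their tries recursively. A subtrie present on only one side is attached in constant time. When a trie node is present on both sides, one copy is destroyed. At a leaf this again discards an edge and queues a pair.

The character alphabet is fixed and only $O(N)$ trie nodes are ever created, so all merges together cost $O(N)$. Each queued pair accounts for a discarded edge. Thus there are $O(n)$ union–find operations, costing $O(n\,\alpha(n))$ (Tarjan, 1975).

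*Labels.* Node labels are left in place during folding. Afterwards each item is moved once, to its final class. Atomic concepts and the sets $F$ are stored in tries. Each $F$ is copied at most once in the second stage of normalization.

If $L(x)$ contains no set, then $\mathit{dom}(x)$ is a union of sorts and takes constant space. Otherwise, count in a trie how many of the sets contain each individual, and keep the individuals that occur in all of them and have a permitted sort. Record the cardinality of $\mathit{dom}(x)$ and the sorts it meets.

One pass up the tree of islands now computes coherence, $\mathit{lo}$ and $\mathit{hi}$. Numerals are stored with their lengths, so comparing two costs at most the length of the shorter. Apart from the finds, all of this takes time $O(N)$.

*The test.* Each subdescription of $D$ is visited at most once. Inclusion of $\mathit{dom}(x)$ in a union of sorts takes constant time. For inclusion in a set, count the distinct members of the set that lie in $\mathit{dom}(x)$ and compare with $|\mathit{dom}(x)|$. Two host singletons are compared in constant time if individuals have been numbered in advance, using one trie. So each visit costs time proportional to the text of $D$ read at that visit, for a total of $O(N)$.

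In the unit-cost model, sort the names and replace them by their ranks, written with $O(\log n)$ bits. Numerals are only compared. This gives $O(n\log n)$.

Finally, subsumption between conjunctions of atomic concepts is set containment, which requires $\Omega(n\log n)$ comparisons (Reingold, 1972). ∎

## 3. Inverse Roles in Descriptions

From now on a *role* $P$ is a role name $R$ or its inverse $R^-$, which denotes the converse relation. We put $(R^-)^-=R$. The language CLASSIC$^{\mathrm{inv}}$ extends CLASSIC as follows.

- Any role may occur in $\forall P{:}C$, ${\geq}m\,P$, ${\leq}m\,P$ and $P:I$. Definition 1 applies unchanged, so these hold only of classic elements.
- $\neg E$ denotes the classic elements outside $E$.
- For a range $X$, the complement $\neg X$ is again a range, with $[\neg X]=K\setminus[X]$.

Inverse roles express conditionals: an instance of $\forall P{:}\forall P^-{:}C$ satisfies $C$ *if* it has a $P$-filler. Information can therefore travel in both directions along an edge, and a single upward pass no longer suffices.

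### 3.1 Reasoning with Inverses: An Example

Under the standard semantics, inverses and number restrictions already make subsumption coNP-hard (see Donini, 2003). The following reduction shows why. Given a graph with vertices $1,\ldots,k$ and adjacency relation $\sim$, let

$$C={\leq}3\,R\sqcap\forall R{:}\Big({\leq}1\,R^-\sqcap\mathop{\sqcap}_i\forall T_i{:}\big({\leq}1\,T_i^-\sqcap\forall T_i^-{:}\mathop{\sqcap}_{j\sim i}{\leq}0\,T_j\big)\Big),$$

$$D=\forall R{:}\forall T_1{:}\forall T_1^-{:}\forall R^-{:}\ \cdots\ \forall R{:}\forall T_k{:}\forall T_k^-{:}\forall R^-{:}\mathsf{NOTHING}.$$

An instance $d$ of $C$ that fails $D$ has a path spelling the roles of $D$. The at-most-one restrictions force this path back to $d$ after every four steps. So for each $i$, some $R$-filler of $d$ has a $T_i$-filler. Adjacent vertices need different $R$-fillers, and there are at most three of these. Conversely, a 3-colouring yields such a $d$, with one $R$-filler per colour. Thus $C\not\sqsubseteq D$ iff the graph is 3-colourable.

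### 3.2 The Effect of the Modified Semantics

Under the modified semantics, ${\leq}1\,R^-$ says only that all fillers have the same key. The path above may then continue through a new element with the key of $d$.

This has a price. The standard inference $E\sqcap\forall R{:}({\leq}1\,R^-)\sqsubseteq\forall R{:}\forall R^-{:}E$ is lost, although it mentions no individuals. Section 4.5 shows that, without individuals, every lost inference involves an at-most-one restriction of this kind.

Two difficulties remain. Restrictions such as ${\geq}2\,R^-$ can force exponentially many elements, to which different descriptions apply. Also, number and fills restrictions tie together the keys of different elements on a path. We handle the first by testing one additional filler at a time, and the second by a backward pass along the path.

## 4. Adding Inverse Roles to CLASSIC

### 4.1 Goals

We use an auxiliary description $u\neq v$, which holds when both chains are defined and have different values.

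A *goal* is a pair $(p_1\cdots p_k,Z)$, where the $p_i$ are roles or attributes and $Z$ is a description. An element $d_0$ *meets* it if there are $d_1,\ldots,d_k$ such that each $d_i$ is a $p_i$-filler of the classic element $d_{i-1}$, and $d_k$ satisfies $Z$.

The only goal of a range $X$ is $(\varepsilon,\neg X)$. The goals of a conjunction are those of its conjuncts. Every other description has the goal $(\varepsilon,\text{HOST-THING})$ together with the following.

| Description | Further goals |
|---|---|
| $E$; $\ \neg E$ | $(\varepsilon,\neg E)$; $\ (\varepsilon,E)$, respectively |
| ${\geq}m\,P$ | $(\varepsilon,{\leq}(m-1)\,P)$ |
| ${\leq}m\,P$ | $(\varepsilon,{\geq}(m+1)\,P)$ |
| $P:I$ | $(\varepsilon,\forall P{:}\neg\{I\})$ |
| $u=v$ | $(\varepsilon,u\neq v)$, and $(t,\text{HOST-THING})$ for each proper prefix $t$ of $u$ or $v$ |
| $\forall p{:}D'$ | $(pw,Z)$ for each goal $(w,Z)$ of $D'$ |

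By induction on $D$, an element fails $D$ iff it meets one of the $O(n)$ goals of $D$. It therefore suffices to decide whether some instance of $C$ meets a given goal.

Fix a goal $(p_1\cdots p_k,Z)$. Its *seed* is the path with nodes $y_0,\ldots,y_k$ and edges $(y_{i-1},p_i,y_i)$. We put $C$ in $L(y_0)$, $Z$ in $L(y_k)$, and CLASSIC-THING in $L(y_i)$ for $i<k$.

Role edges may now be *marked*, and those of the seed are. Informally, a marked edge leads to a particular filler and an unmarked edge to an arbitrary one.

### 4.2 Closed Graphs

A node $y$ is an *$A$-neighbour* of $x$ if there is an edge $(x,A,y)$. It is a *$P$-neighbour* of $x$ if there is an edge $(x,P,y)$ or $(y,P^-,x)$. A node *demands* $P$ if its label contains some ${\geq}m\,P$ or $P:I$. Consider the following rules.

1. If $C_1\sqcap C_2\in L(x)$, add $C_1$ and $C_2$ to $L(x)$.
2. If $\forall p{:}C'\in L(x)$ and $y$ is a $p$-neighbour of $x$, add $C'$ to $L(y)$.
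3. Suppose that $x$ demands the role $p$, or that $p$ is an attribute and some $\forall p{:}C'$ is in $L(x)$. If $x$ has no $p$-neighbour, add an unmarked $p$-edge from $x$ to a new node.
4. If $u=v$ or $u\neq v$ is in $L(x)$, and $x\cdot u$ or $x\cdot v$ does not exist, add the first missing edge of that path, leading to a new node.
5. If $u=v$ is in $L(x)$, and $x\cdot u$ and $x\cdot v$ are distinct nodes, identify them. Then fold the unmarked edges as in Section 2.2.

A graph is *closed* if no rule changes it. A *closure* of a graph is a closed graph obtained from it by the rules.

Between rule applications, all our graphs satisfy three conditions.

- **(G1)** No two unmarked edges have the same source and label.
- **(G2)** The target of a role edge has no other incoming edge.
- **(G3)** No node has both an incoming $P^-$-edge and an unmarked outgoing $P$-edge.

The seed satisfies these, and Rules 1–4 preserve them. Rule 5 identifies either two targets of attribute edges, which have no incoming role edges, or the targets of two unmarked role edges that are themselves being identified. So it preserves the conditions too.

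It also follows that neither $y_0$ nor the target of a marked edge is ever identified with another node. Moreover, no rule joins two connected components of the subgraph of unmarked edges. Hence at most one role edge of the seed leaves any node.

All labels consist of CLASSIC-THING and subdescriptions of $C$ and $Z$. Let $s=O(n)$ bound both the number and the size of these descriptions.

**Lemma 4** *Starting from a graph with $g$ nodes that satisfies (G1)–(G3), the rules stop after $O(gs^2)$ applications.*

**Proof:** A *fact* is an occurrence of a description in a label, either present initially or added by Rule 1 or 2. When an identification unites equal facts, we keep one of them as the premise for later steps. Call a fact *primary* if it is initial or is added at the target of a marked edge. There are at most $gs$ primary facts.

A fact produces at most one non-primary fact for each of its immediate subdescriptions. This is clear for conjunctions. For $\forall p{:}C'$ at $x$, conditions (G1)–(G3) show that $x$ has at most one $p$-neighbour other than the targets of its marked edges. Once that neighbour has received $C'$, it remains such a neighbour and keeps $C'$ through all identifications.

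Assign every fact to its nearest primary ancestor. The facts assigned to one primary fact correspond to distinct positions in its syntax tree, so there are at most $gs^2$ facts.

A fact triggers Rule 3 at most once and Rule 4 at most $|u|+|v|$ times. Summing over each syntax tree, $O(gs^2)$ nodes are created. Each application of Rule 5 removes a node. ∎

We regard a world as a graph in which the label of an element is the set of descriptions it satisfies, and its neighbours are its fillers.

**Definition 3** *A* homomorphism *$h$ from a graph to a graph or world is a map on nodes such that:*

1. *$L(x)\subseteq L(h(x))$;*
2. *if $y$ is a $p$-neighbour of $x$, then $h(y)$ is a $p$-neighbour of $h(x)$;*
3. *if $(x,p,y)$ and $(x',p,y')$ are unmarked edges and $h(x)=h(x')$, then $h(y)=h(y')$.*

**Lemma 5** *Let $H$ be a world or a closed graph. Every homomorphism $h:G\to H$ extends to any closure $\bar G$ of $G$. That is, there is a homomorphism $\bar h:\bar G\to H$ with $\bar h\circ\iota=h$, where $\iota:G\to\bar G$ is the natural map.*

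**Proof:** Consider one rule application. Under Rules 1 and 2, the image node already has the added description.

Under Rules 3 and 4, the image of the source has a neighbour of the required kind. If some unmarked edge with the same label has a source with the same image, map the new node to the image of that edge's target. Otherwise choose any such neighbour.

Under Rule 5, the first two nodes identified have the same image, because the equality holds in $H$ and attributes are functional there. Each pair identified afterwards has the same image by condition 3. So the map passes to the quotient. ∎

Suppose that $G$ is closed and $x$ demands $P$. Add a marked edge $(x,P,c)$ to a new node $c$, called the *probe*. This preserves (G1)–(G3). Let $G[x,P]$ be a closure of the result.

**Lemma 6** *$G$ is a subgraph of $G[x,P]$, with unchanged labels, and some homomorphism $G[x,P]\to G$ is the identity on $G$.*

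**Proof:** Extend the identity on $G$ by sending $c$ to any $P$-neighbour of $x$. By Lemma 5, the natural map $G\to G[x,P]$ has a homomorphism as a left inverse. It is therefore injective and cannot enlarge a label. ∎

### 4.3 Subsumption Algorithm

For a graph $G$, let $\mathit{dom}_G(y)$ be the intersection of $K$ with the following sets:

- $[X]$, for each range $X\in L(y)$;
- $\mathit{Ind}$, if $L(y)$ contains a description that is neither a range nor a conjunction, or if $y$ has a $p$-neighbour for an attribute or role *name* $p$;
- $F(x,P)$, whenever $y$ is a $P$-neighbour of $x$ and $|F(x,P)|=\mathit{most}(x,P)$.

Call $G$ *bounded* if, whenever a node $x$ has a $P$-neighbour,

$$\mathit{most}(x,P)\geq\max\{1,\ \mathit{least}(x,P),\ |F(x,P)|\}.$$

**Lemma 7** *Let $h:G\to H$ be a homomorphism.*

*(a) If $H$ is a world, then $G$ is bounded and the key of each $h(y)$ is in $\mathit{dom}_G(y)$.*

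*(b) If $H$ is a bounded graph, then $G$ is bounded and $\mathit{dom}_H(h(y))\subseteq\mathit{dom}_G(y)$ for each $y$.*

**Proof:** Part (a) follows from Definition 1. For (b), passing from $x$ to $h(x)$ cannot shrink $F$, lower $\mathit{least}$, or raise $\mathit{most}$. So $G$ is bounded. The first two clauses of $\mathit{dom}$ carry over from $y$ to $h(y)$. For the third, we have

$$|F(x,P)|\leq|F(h(x),P)|\leq\mathit{most}(h(x),P)\leq\mathit{most}(x,P)=|F(x,P)|.$$

Thus the same set restricts $h(y)$. ∎

Now let $G$ be a closure of the seed. We keep the names $y_i$ for the images of the seed nodes. An index $i$ with $0<i<k$ is a *turn* if $p_{i+1}$ is a role $P$ and $p_i=P^-$. Both $y_{i-1}$ and $y_{i+1}$ are then $P$-neighbours of $y_i$. The turn is *tight* if $\mathit{most}(y_i,P)=|F(y_i,P)|+1$.

Start with $W(y)=\mathit{dom}_G(y)$ for every node $y$, and visit the tight turns in decreasing order. At turn $i$, if $W(y_{i+1})$ is disjoint from $F(y_i,P)$, set

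$$W(y_{i-1}):=W(y_{i-1})\cap\big(F(y_i,P)\cup W(y_{i+1})\big).\tag{1}$$

Since $y_{i+1}$ is the target of a marked edge, it differs from all other seed nodes. So $W(y_{i+1})$ does not change after turn $i$ is visited.

**Definition 4** *$G$ has a* clash *if one of the following holds.*

1. *$G$ is not bounded.*
2. *Some $W(y)$ is empty.*
3. *Some label contains both $E$ and $\neg E$.*
4. *Some $L(x)$ contains $u\neq v$, and either $x\cdot u=x\cdot v$, or $W(x\cdot u)=W(x\cdot v)=\{a\}$ for a host value $a$.*
5. *Some $x$ demands $P$, and the set $S=\mathit{dom}_{G[x,P]}(c)$ of the probe $c$ satisfies $F(x,P)\not\subseteq S$ or $|S|<\mathit{least}(x,P)$.*

In condition 5, each probe is added to $G$ separately and discarded after its test.

**Algorithm 2** *For each goal of $D$, compute a closure of its seed. Answer that $C\sqsubseteq D$ iff every one of these closures has a clash.*

### 4.4 Correctness of the Subsumption Algorithm

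**Lemma 8** *If an instance of $C$ meets the goal, then $G$ has no clash.*

**Proof:** The witnessing path gives a homomorphism from the seed into the world. Lemma 5 extends it to a homomorphism $h$ on $G$. By Lemma 7(a), $G$ is bounded, and initially the key of each $h(y)$ lies in $W(y)$.

Step (1) preserves the latter property. When the step applies, the key $b$ of $h(y_{i+1})$ lies outside $F(y_i,P)$. Since the turn is tight, the $P$-fillers of $h(y_i)$ have exactly the keys $F(y_i,P)\cup\{b\}$, and $h(y_{i-1})$ is one of these fillers. Clashes 2–4 are therefore impossible.

Suppose that $x$ demands $P$. For any $P$-filler $d$ of $h(x)$, extend $h$ by $c\mapsto d$. The new edge is marked, so this is a homomorphism. By Lemmas 5 and 7(a), the key of $d$ is in $S$. The filler keys include $F(x,P)$ and number at least $\mathit{least}(x,P)$, which excludes clash 5. ∎

For the converse we must show that probes which pass their tests separately can all be present together, along with the further probes that they require.

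**Lemma 9** *If $G$ has no clash, then in some world an instance of $C$ meets the goal.*

**Proof:**

*Step 1: adding all probes.* Form a chain $G=G_0\subseteq G_1\subseteq\cdots$ with $G_{j+1}=G_j[x,P]$. Schedule the pairs $(x,P)$ so that every node that ever appears receives exactly one probe for each role it demands. By Lemmas 4 and 6, each $G_j$ is finite and labels do not change along the chain. The union $G_\infty$ is closed and satisfies (G1)–(G3).

Any homomorphism from some $G_j$ into a closed graph extends to $G_\infty$. Indeed, at each later stage the image of $x$ demands $P$, so we can send the new probe to one of its $P$-neighbours and apply Lemma 5. In particular, there is a homomorphism $\rho:G_\infty\to G$ that is the identity on $G$.

Write $\mathit{dom}_\infty$ for $\mathit{dom}_{G_\infty}$, and put $W(y)=\mathit{dom}_\infty(y)$ for nodes outside $G$. By Lemma 7(b), $G_\infty$ is bounded and every node $y$ satisfies

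$$\emptyset\neq W(\rho(y))\subseteq W(y)\subseteq\mathit{dom}_\infty(y).$$

A clash of type 3 or 4 in $G_\infty$ would thus be carried by $\rho$ to a clash in $G$. So there is none.

*Step 2: every probe has enough keys.* Let $c$ be the probe added to $G_j$ for $(x,P)$. We claim that

$$F(x,P)\subseteq W(c)\qquad\text{and}\qquad|W(c)|\geq\mathit{least}(x,P).\tag{2}$$

The node $\rho(x)$ demands $P$. Let $H=G[\rho(x),P]$ be the graph used in its clash test, with probe $c'$. It is closed, and it is bounded by Lemmas 6 and 7(b).

Map $G_j$ into $G\subseteq H$ by $\rho$, and send $c$ to $c'$. This homomorphism extends to $G_{j+1}$ by Lemma 5, and then to $G_\infty$ by Step 1. Lemma 7(b) gives $\mathit{dom}_H(c')\subseteq W(c)$. Since $G$ has no clash of type 5 and $L(x)\subseteq L(\rho(x))$, the claim follows.

*Step 3: building the world.* Let $z$ be $y_0$ or the target of a marked edge, so that $z$ has no incoming attribute edge. To *copy $z$* with a given key in $W(z)$, choose a key in $W(x)$ for every other node $x$ reachable from $z$ by attribute edges. The copy of a node with a host key is that host value. The copy of a node with key $I\in\mathit{Ind}$ is a new element of the extension of $I$. Reproduce the attribute edges among the copies. Their sources are classic by the definition of $\mathit{dom}_\infty$.

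The only description $u\neq v$ that can occur is $Z$, at $y_k$. If this node is among those copied, avoid giving $y_k\cdot u$ and $y_k\cdot v$ the same host key. Step 1 shows that this is possible.

Begin by copying $y_0$ with any key in $W(y_0)$. Then treat every classic copy $e$ that is ever created, and every role $P$, as follows. Let $e$ be a copy of $x$, and omit the arguments $(x,P)$.

(i) If $x$ has an incoming $P^-$-edge, then by (G2), $e$ was created as a $P^-$-filler of a copy of the source of that edge. That copy is already a $P$-filler of $e$. Call its key $a$.

(ii) If a seed edge $(y_i,P,y_{i+1})$ leaves $x$, copy $y_{i+1}$ with a key $b\in W(y_{i+1})$, and make the copy a $P$-filler of $e$. If (i) also applies, then $i$ is a turn and $a\in W(y_{i-1})$. The choice of $b$ is arbitrary except at a tight turn, where it is made as follows:

- if $W(y_{i+1})$ meets $F$, take $b\in F$;
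- otherwise, if $a\in F$, take any $b$;
- otherwise take $b=a$, which (1) permits.

Let $Q$ consist of $F$ and whichever of $a,b$ are defined. We claim that $|Q|\leq\mathit{most}$. If $Q$ is nonempty, then $x$ has a $P$-neighbour, so $|F|\leq\mathit{most}$ by boundedness. If $|F|=\mathit{most}$, then $Q=F$ by the third clause of $\mathit{dom}_\infty$. If $|F|<\mathit{most}$, the bound could fail only at a tight turn, and there the choice of $b$ prevents this.

(iii) If $x$ demands $P$, let $c$ be its probe. Add new keys from $W(c)$ to $Q$ until $|Q|\geq\mathit{least}$. Copy $c$ once with each added key and once with each key in $F$, and make these copies $P$-fillers of $e$. This is possible by (2). The bound $|Q|\leq\mathit{most}$ persists because $G_\infty$ is bounded.

When $P$ is an inverse role, the new fillers are classic, by the second clause of $\mathit{dom}_\infty$. So every role name is interpreted within $\Delta_C\times\Delta$.

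Let $E$ hold exactly of the copies of nodes whose labels contain $E$. Give an isolated element to each unused individual name, and set all unspecified attribute values to a fixed host value.

*Step 4: every copy satisfies its label.* We show by induction on descriptions that each copy $e$ of $x$ satisfies every member of $L(x)$. Ranges hold because $W(x)\subseteq\mathit{dom}_\infty(x)$, and conjunctions hold by Rule 1. In the other cases $e$ is classic.

- $E$ holds by construction, and $\neg E$ by the absence of clash 3.
- Equalities hold by Rules 4 and 5. The description $u\neq v$ holds because its two end nodes are distinct and were not given the same host key.
- The $P$-fillers of $e$ are exactly those in (i)–(iii). Their keys form the final set $Q$, which contains $F$ and satisfies $\mathit{least}\leq|Q|\leq\mathit{most}$. So the number and fills restrictions hold.
- Each of these fillers is a copy of a $P$-neighbour of $x$. So $\forall P{:}C'$ holds by Rule 2 and induction. Likewise $\forall A{:}C'$ holds by Rules 2 and 3 and induction.

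Finally, the construction copies the whole seed path, starting at the copy of $y_0$. That element therefore satisfies $C$ and meets the goal. ∎

**Theorem 3** *Under the modified semantics, Algorithm 2 decides subsumption between CLASSIC$^{\mathrm{inv}}$ descriptions in polynomial time, even when numbers are written in binary.*

**Proof:** Correctness follows from Section 4.1 and Lemmas 8 and 9.

There are $O(n)$ goals. By Lemma 4, each closure $G$ has $O(n^3)$ nodes. So there are polynomially many probes, and each $G[x,P]$ is computed in polynomial time, again by Lemma 4. Every set of keys used is a union of sorts, with some individuals of the input added or removed. Such sets can be combined, compared and counted in polynomial time. Numbers are only compared or changed by one. ∎

### 4.5 A Case of Completeness for the Standard Semantics

**Corollary 1** *Let $C$ and $D$ be CLASSIC$^{\mathrm{inv}}$ descriptions that mention no individuals. Suppose that $C$ contains no restriction ${\leq}1\,P$ for which both $P$ and $P^-$ occur in $D$. Then Algorithm 2 also decides $C\sqsubseteq D$ under the standard semantics.*

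**Proof:** Every standard world is a world, so a positive answer is correct. For a negative answer, consider the construction in Lemma 9.

All sets $F$ are empty. At a turn $i$, boundedness gives $\mathit{most}(y_i,P)\geq1$. The description $Z$ has no proper subdescriptions and $y_i\neq y_k$, so every number restriction in $L(y_i)$ comes from $C$. Hence $\mathit{most}(y_i,P)\geq2$, and no turn is tight.

Each $W(y)$ is then a nonempty union of sorts, and so is infinite. We may therefore choose $b\neq a$ in (ii). With this choice, distinct $P$-fillers of a classic element always have distinct keys. Reinterpreting each classic individual name by a single new isolated element changes no filler count, and gives a standard countermodel. ∎

By Section 3.1, dropping the condition on ${\leq}1\,P$ makes the standard problem coNP-hard.

## 5. Summary, Related Work, and Conclusions

Under the semantics of BPS, subsumption in CLASSIC takes almost linear time, and inverse roles can be added without losing polynomial time. We know of no earlier subquadratic algorithm for this language, and of no earlier tractability result that combines inverse roles with attribute equalities, number restrictions and individuals.

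Section 2 builds directly on BPS. Description graphs, their semantics, the content of Lemma 1, and the method of assembling countermodels are theirs. Folding by union–find goes back to Hopcroft and Karp (1971) and Aït-Kaci (1984), and BPS already use it for attribute edges. Touikan (2006) and Chatterjee, Choudhary and Pavlogiannis (2018) give almost linear bounds for related folding problems over fixed alphabets. The quadratic term in the normalization of BPS comes from repeatedly merging the contents of nodes. We avoid it by merging only tries of edge labels, and by doing all other normalization once, after folding.

Algorithm 1 also covers two inferences about host values that are valid under the modified semantics but are missed by the rules printed in BPS. These are $\{1\ 2\}\sqsubseteq\mathsf{INTEGER}$ and $(A:1)\sqcap(B:1)\sqsubseteq(A=B)$.

The closest work on inverse roles is that of Donini, Lenzerini, Nardi and Nutt (1991). Their language PL1 has inverses and number restrictions, but no equalities or individuals. It was presented as tractable, but under the standard semantics it is subject to the hardness result recalled in Section 3.1. Our closure rules are of the usual tableau kind (Hollunder & Nutt, 1990), and Lemma 5 is a version of the familiar universality property of the chase. The new ingredients are the size bound of Lemma 4, the treatment of turns, and the proof that separate probes suffice.

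We have not tried to minimize the exponent in Theorem 3, and a gap remains between it and the conditional quadratic lower bound below.

## A. Lower Bounds for Inverse Roles

The first result combines two known devices. One is an element from which all relevant elements are visible, the "spy point" of Blackburn and Seligman (1995). The other is the encoding of word problems by attribute equalities (Nebel, 1991). Lutz (2004) proved a related undecidability result for a language with all Boolean connectives.

**Theorem 4** *Subsumption in CLASSIC$^{\mathrm{inv}}$ is undecidable under the standard semantics, even with only one individual in the input. If value restrictions on inverses of attributes are allowed, it is undecidable under both semantics, even without individuals.*

**Proof:** Take a finitely presented semigroup with undecidable word problem (Post, 1947). Regard its generators $A_i$ as attributes, and let $\mathit{Rel}$ be the conjunction of its defining equalities. Put

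$$C=R:I\ \sqcap\ \forall R{:}\forall R^-{:}\Big(\mathit{Rel}\sqcap\mathop{\sqcap}_i\forall A_i{:}(R:I)\Big).$$

Let $d$ satisfy $C$ in a standard world. The set of $R$-predecessors of $I$ contains $d$, is closed under every $A_i$, and satisfies $\mathit{Rel}$ throughout. So $d$ satisfies every equality $u=v$ that holds in the semigroup.

Conversely, let $M$ be the semigroup with an identity adjoined. Let $A_i$ act on $M$ by right multiplication, and let $R$ link every element of $M$ to a further element named $I$. The identity satisfies $C$, and it satisfies $u=v$ only if this holds in the semigroup. Thus $C\sqsubseteq(u=v)$ is equivalent to the word problem.

For the second statement, take a new attribute $B$ and use

$$C=\forall B{:}\forall B^-{:}\Big(\mathit{Rel}\sqcap\mathop{\sqcap}_i(A_i\circ B=B)\Big).$$

The same argument applies to the elements with the same $B$-value as $d$. In the converse direction, let $B$ send $M$ to one further classic element, and send all other classic elements to a host value. ∎

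In the *orthogonal vectors* problem we are given subsets $U_1,\ldots,U_k$ and $V_1,\ldots,V_k$ of $\{1,\ldots,q\}$, and ask whether some $U_i$ is disjoint from some $V_j$. An algorithm with time $k^{2-\varepsilon}q^{O(1)}$, for any $\varepsilon>0$, would refute SETH (Williams, 2005).

**Theorem 5** *Under either semantics, orthogonal vectors reduces to non-subsumption between CLASSIC$^{\mathrm{inv}}$ descriptions with $O(kq)$ symbols. Hence, assuming SETH, subsumption in this language is not decidable in time $O(N^{2-\varepsilon})$ for any $\varepsilon>0$.*

**Proof:** Write $P\Rightarrow C'$ for $\forall P{:}\forall P^-{:}C'$, and take role names $R_i$, $J_t$ and $T_j$. Let $C$ be the conjunction of:

- $R_i\Rightarrow{\geq}1\,J_t$, for all $i$ and all $t\in U_i$;
- $J_t\Rightarrow{\geq}1\,T_j$, for all $j$ and all $t\in V_j$;
- $T_1\Rightarrow(T_2\Rightarrow\cdots(T_k\Rightarrow\mathsf{NOTHING})\cdots)$.

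Let $D$ be the conjunction of the restrictions ${\leq}0\,R_i$.

Suppose that every $U_i$ meets every $V_j$. An instance of $C$ with an $R_i$-filler would have a $T_j$-filler for every $j$, contradicting the last conjunct. So $C\sqsubseteq D$.

Suppose instead that $U_i\cap V_j=\emptyset$. Give an element one new classic filler for $R_i$, one for each $J_t$ with $t\in U_i$, and one for each $T_{j'}$ with $j'\neq j$. Let there be no other role pairs. This element satisfies $C$ and fails $D$. ∎
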